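\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title[Operator compressions along the Kac walk]{Nearly optimal spectral concentration for operator compressions after $O(n\log n)$ steps of the Kac walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ng and Walters showed that when an $n\times n$ Hermitian matrix is compressed to dimension $k$ by a uniformly random rotation, the spectral distribution function is within $O(k^{-1/2}\log k)$ of its mean with high probability. We improve this to $O((\log k)^C/k)$, which is optimal up to the logarithmic factor. We also prove that the uniform rotation can be replaced by $O(n\log n)$ steps of the Kac walk. The matrix is arbitrary, and the constants depend neither on it nor on $n$. For large $k\le n/2$, order $n\log n$ steps are necessary in the worst case.
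\end{abstract}
\maketitle

\section{Introduction}
Chatterjee and Ledoux \cite{CL} proved that most $k\times k$ principal submatrices of a Hermitian matrix $G$ of order $n$ have nearly the same empirical spectral distribution function when $k$ is large. Ng and Walters \cite{NW} carried their argument over to $SO(n)$ by using the spectral gap of the Kac walk. If $U$ is uniform on $SO(n)$, $A$ is the upper left $k\times k$ block of $U^TGU$, $F_A$ is its empirical spectral distribution function and $F=\E F_A$, they obtain
\begin{equation}\label{NW}
\PP\big(\|F_A-F\|_\infty\ge k^{-1/2}+r\big)\le12\sqrt k\,e^{-r\sqrt{k/32}}.
\end{equation}
Meckes and Meckes \cite{MM1,MM2} studied such compressions in Wasserstein distance, reaching the rate $(kn)^{-1/3}$ for $G$ of bounded norm. For the related sums $X+UYU^*$, Bao, Erd\H{o}s and Schnelli \cite{BES1,BES2} proved the rate $n^{-1+\epsilon}$ under regularity assumptions on the limiting spectra. All of these results for compressions and sums require a Haar distributed matrix. Anderson and Farrell \cite{AF} showed that products of signed permutations and Hadamard matrices give the same limiting laws.

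We improve \eqref{NW} in two ways. Our main result, Theorem \ref{main}, says that if $U$ is the state of the Kac walk after $t$ steps, then for every $G$ and every $\ell\ge2+\log k$,
\[
\PP\big(\|F_A-F\|_\infty>\ell^C/k\big)\le e^{-\ell}+n^Ce^{-ct/n}.
\]
Here $F$ is the same function as in \eqref{NW}, and $C,c$ are absolute constants. So the error in the number of eigenvalues below any level drops from $\sqrt k\log k$ to a power of $\log k$. Moreover, this accuracy is reached after $O(n\log n)$ plane rotations, long before equilibrium. Indeed, for $t<k(n-k)$ the law of the span of the first $k$ columns is still singular with respect to the uniform law. The Wasserstein mixing bound of Pillai, Smith and Vaikuntanathan \cite{PSV} for these columns is $O(n(k+\log n)\log n)$.

In place of the Poincar\'e inequality, we use a Markov chain which reveals a random signed permutation one entry at a time. Our first application of it is to compressions by products of signed permutations and orthogonal matrices with small entries. The second is to the Kac walk, which is close to such a product by work of Jain, Pillai, Sah, Sawhney and Smith \cite{JPSSS}.

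\section{Overview of method}
We will write a smoothed version of $k(F_A-F)$, up to a small error, in terms of the logarithm of a determinant. Gaussian elimination, in a random order, splits this logarithm into $n$ small increments. We control them by following a few statistics of the Schur complements, in the manner of Wormald's differential equation method \cite{Wor}. Related ideas are the martingale proofs of local laws \cite{SW} and the tree extensions of \cite{BHY}.

Throughout, $C,c$ and the constants in $\lesssim$ and $O(\cdot)$ are positive and absolute. We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $\Log$ for the principal logarithm.

Fix $d\in\mathbb C$ and put $\kappa=(1+|d|^2)^{1/2}$. We consider matrices indexed by the union of two disjoint sets $I_1,I_2$ of equal size, with coordinate projections $P_1,P_2$. For each size, and each real orthogonal matrix $O$, set
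\[
D=-\bar dP_1+dP_2,\qquad \mathcal B=\{S:\|S-D\|\le\kappa\},\qquad
\Sigma=\Sigma_O=\begin{pmatrix}0&O^T\\O&0\end{pmatrix}.
\]
Since $\Sigma D+D^*\Sigma=0$, we have $|(\Sigma-D)f|=\kappa|f|$ for every vector $f$. If $S\in\mathcal B$ and $0\le\theta<1$, then $\|\theta S-D\|<\kappa$, so $\Sigma-\theta S$ is invertible. Hence $I-\Sigma S$ has no negative eigenvalue, and
\[
\Phi(\Sigma,S):=\Tr\Log(I-\Sigma S)
\]
is defined and continuous wherever $I-\Sigma S$ is invertible.

Now let $O$ be a signed permutation matrix, matching $i\in I_1$ to $j\in I_2$ with sign $\sigma$. Put $e=\{i,j\}$ and
\begin{equation}\label{step}
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B=S_{ee},\quad K=(\sigma J-B)^{-1},\quad S'_{xy}=S_{xy}+S_{xe}KS_{ey}.
\end{equation}
The matrix $S'$ is indexed by $x,y\notin e$, and $\Sigma'$ is the restriction of $\Sigma$ to these indices.

\begin{lem}\label{schur}
If $S\in\mathcal B$ and $\sigma J-B$ is invertible, then $S'\in\mathcal B$ and
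\[
\det(I-\Sigma S)=\det(I-\sigma JB)\det(I-\Sigma'S').
\]
If this is nonzero, then $\Phi(\Sigma,S)=\Phi(\sigma J,B)+\Phi(\Sigma',S')$.
\end{lem}
\begin{proof}
Given $f$ indexed by $e^c$, put $g=KS_{ee^c}f$. Then $S(g,f)=(\sigma Jg,S'f)$. Thus $\kappa^2|g|^2+|(S'-D)f|^2\le\kappa^2(|g|^2+|f|^2)$, so $S'\in\mathcal B$. The determinant identity is Schur's formula. For the last claim, replace $S$ by $\theta S$. Both sides are continuous in $\theta\in[0,1]$, have the same exponential, and vanish at $\theta=0$.
\end{proof}

We also need a martingale inequality. Its proof follows Pinelis \cite{Pin}.

\begin{lem}\label{mart}
Let $X_m$ be an adapted process in a Euclidean space, with $X_0=0$. Suppose that for deterministic $a_m,v_m\ge0$ and $b>0$,
\[
|\E_mX_{m+1}|\le|X_m|+a_m,\quad |X_{m+1}-\E_mX_{m+1}|\le b,\quad \E_m|X_{m+1}-\E_mX_{m+1}|^2\le v_m,
\]
and $\sum v_m\le b^2$. Then $\PP(\max_m|X_m|\ge\sum a_m+ub)\le2e^{2-u}$ for $u\ge0$.
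\end{lem}
\begin{proof}
Scale so that $b=1$. The Hessian of $f(x)=\cosh|x|$ has norm at most $f(x)$, and $f(x+y)\le e^{|y|}f(x)$. Taylor expansion at $\E_mX_{m+1}$ therefore gives $\E_mf(X_{m+1})\le e^{a_m+2v_m}f(X_m)$. Apply the maximal inequality for nonnegative supermartingales.
\end{proof}

\section{The Kac walk on $SO(n)$}
Let $U_0=I$ and $U_{t+1}=R_{ij}(\theta)U_t$, where $R_{ij}(\theta)$ rotates the $(i,j)$ coordinate plane by $\theta$. The pair $i<j$ and the angle are uniform, and all choices are independent. We let $U_\infty$ denote a uniform element of $SO(n)$. Only the following two facts about the walk enter our upper bound. The second rests on a coupling of Pillai and Smith \cite{PS}.

\begin{thm}[{\cite[Lemmas 2.4 and 3.3]{JPSSS}}]\label{kac}
Let $n\ge10$, and let $\Pi^+$ be a uniform signed permutation matrix of determinant $1$, independent of $U_t$. Then
\begin{equation}\label{tv}
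d_{TV}(U_t,\Pi^+U_t)\le n^Ce^{-ct/n},
\end{equation}
and for $b\ge4\log n$,
\begin{equation}\label{flat}
\PP\big(n\max_{x,y}|(U_t)_{xy}|^2\ge b\big)\le2n^3e^{-t/(2n)}+2n^{5/2}e^{-b/2}.
\end{equation}
\end{thm}

To be exact, \cite{JPSSS} compares $U_t$ with $\Pi^+U_t\Xi$, where $\Xi$ is an independent diagonal sign matrix. For $t\ge4n\log n$ their bound on the distance is
\[
O\Big(ne^{-t/(n-1)}+n^{1/2}e^{-t/(6n)}+(n!)^{1/2}\big(\tfrac{\sqrt5-1}2\big)^{t/2}\Big).
\]
The law of $\Pi^+U_t\Xi$ is invariant under left multiplication by an independent copy of $\Pi^+$, so \eqref{tv} follows by the triangle inequality. For smaller $t$, \eqref{tv} is trivial. The theorem also holds for $t=\infty$, by invariance and the usual bound on spherical caps.

\section{Revealing a signed permutation}
The next theorem is the main estimate of the paper.

\begin{thm}\label{core}
There is an absolute constant $C_0$ with the following property. Let $\ell\ge2$, $\rho\ge\ell^{C_0}\kappa^2$, $n+\rho\le e^\ell\rho$ and $\beta=\rho^{1/100}$. Let $S=S_1\oplus S_2\in\mathcal B$, where the $n\times n$ blocks satisfy
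\[
\Tr S_\alpha=0,\qquad\|S_\alpha\|_2^2=\frac{n^2}{n+\rho},\qquad\max_{x,y}|(S_\alpha)_{xy}|\le\frac\beta{\sqrt{n+\rho}}.
\]
If $\Pi$ is a uniform signed permutation matrix, then with probability at least $1-Ce^{-\ell}$ the matrix $I-\Sigma_\Pi S$ is invertible and $|\Phi(\Sigma_\Pi,S)|\le C\ell^2$.
\end{thm}

\begin{proof}
At each step we choose an unmatched $i\in I_1$ uniformly, reveal its partner $j$ and sign $\sigma$, and replace $S$ by $S'$. At \emph{stage} $r$ there are $r$ indices left on each side, so $r$ decreases from $n$. Given the past, $i,j,\sigma$ are independent and uniform. In this proof $\E$ averages over one step, $\E_\sigma$ averages over its sign only, and a prime denotes the value at the next stage. Implicit constants do not depend on $C_0$, which is taken large.

\medskip\noindent\emph{Parameters.} Put $L=\rho/\kappa^2$, $\varepsilon=L^{-1/20}$ and $r_0=\lceil\rho^{1/3}\rceil$. At stage $r$ put $R=r+\rho$ and
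\[
\Lambda=\frac{\beta^4}{\sqrt R},\qquad\chi=\min\Big(\frac\kappa r,\frac1{\sqrt R}\Big),\qquad\tau=\frac1{r\sqrt\rho}+\frac1{r^2},\qquad h=\frac\chi{\sqrt\rho}+\beta^{22}\tau.
\]
Considering $r\le\rho$ and $r>\rho$ separately gives $\chi\le2\sqrt\rho/R$. Also, $R/(\rho r^2)$, $1/(\rho r)$ and $1/(\rho R)$ are at most $\tau$. Summing over $r_0<r\le n$, we have
\begin{equation}\label{sums}
\sum R^{-1}\le\ell,\qquad\sum\rho R^{-2}\le1,\qquad\sum h\lesssim\varepsilon^2.
\end{equation}
For the last bound, $\log n\le\ell+\log\rho$ gives $\sum\tau\lesssim\rho^{-1/3}$, and splitting at $r=\kappa\sqrt\rho$ gives $\sum\chi/\sqrt\rho\lesssim L^{-1/2}(\ell+\log L)$.

Set $u=4\ell+3\log\rho$, so that $n^3e^{-u}\le e^{-\ell}$. Taking $C_0$ large makes $\varepsilon\ell^3$, $u/\beta$ and $\Lambda$ as small as we wish.

\medskip\noindent\emph{Good stages.} For the current matrix $S$ define
\[
w_x=\sum_y|S_{xy}|^2,\qquad s_\alpha=\frac1r\Tr P_\alpha S,\qquad v_\alpha=\frac1{r^2}\sum_{x\in I_\alpha}w_x,\qquad s=(s_1,s_2).
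\]
Call the stage \emph{good} if the following hold for both $S$ and $S^T$:
\begin{itemize}
\item[(a)] $|S_{xy}|\le\Lambda$ for all $x,y$;
\item[(b)] $w_x\le\beta^3r/R$ for all $x$;
\item[(c)] $|s|\le\sqrt\rho/R$;
\item[(d)] $|v_\alpha-1/R|\le\delta(R)\rho/R^2$ for $\alpha=1,2$, where $\delta(R)=\frac1{2\ell}(\rho/R)^{1/\ell}$.
\end{itemize}
Stage $n$ is good. If $n\le r_0$, only the last paragraph of the proof is needed. Otherwise we stop all processes at stage $r_0$ or at the first stage that is not good, whichever comes first. We will show that, outside an event of probability $Ce^{-\ell}$, conditions (a)--(d) hold up to and including the stopping stage. Then every stage down to $r_0$ is good. Transposition preserves $\mathcal B$ and \eqref{step}, so it is enough to treat $S$.

At a good stage, (d) and $S\in\mathcal B$ give
\[
\|S\|_2\le2r/\sqrt R,\qquad\|S\|\le2r\chi.
\]
The Neumann series gives $K=\sigma J+JBJ+O(\Lambda^2)$ and $\E_\sigma K=JBJ+O(\Lambda^3)$. Let $N$ be a matrix determined by the current stage, with entries bounded by $m$. Then
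\begin{equation}\label{second}
|\Tr KN_{ee}|\lesssim m,\qquad\E|\Tr KN_{ee}|^2\lesssim r^{-2}\|N\|_2^2+\Lambda^2m^2,
\end{equation}
because $\Tr KN_{ee}=\sigma(N_{ij}+N_{ji})+O(\Lambda m)$. Moreover,
\begin{equation}\label{first}
\E\Tr KN_{ee}=\frac{s_2\Tr P_1N+s_1\Tr P_2N}r+O\Big(\frac{\chi+\Lambda^3}r\|N\|_1\Big)=O\Big(\frac{\sqrt\rho}{rR}\|N\|_1\Big).
\end{equation}
It suffices to check this for $N=fg^T$ with unit vectors $f,g$. The diagonal of $JBJ$ gives the main term. Its off-diagonal entries give two bilinear forms in $S$, each at most $\|S\|/r^2$. The remainder is $O(\Lambda^3\E|f_e||g_e|)=O(\Lambda^3/r)$.

When we follow a fixed entry or row, we use formula \eqref{step} also at the step which removes it, and freeze the process afterwards. In particular $w_x'=\sum_{y\notin e}|S'_{xy}|^2$ is defined also for $x\in e$.

\medskip\noindent\emph{Condition (a).} The increment of $S_{xy}$ is $\Tr KN_{ee}$, where $N$ is column $y$ of $S$ times row $x$. Here $m=\Lambda^2$ and $\|N\|_1=\|N\|_2\le\beta^3r/R$. So the increment has size $O(\beta^8/R)$, mean $O(\beta^3R^{-3/2})$ and second moment $O(\beta^6/R^2)$. By Lemma \ref{mart}, the total change up to a given stage is $O(u\beta^3/\sqrt R)$, except with probability $Ce^{-u}$. A union bound over entries and stages proves (a).

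\medskip\noindent\emph{The change in the row norms.} Let $\xi$ be a row of $S$ and let $H=SS^*$. The updated row is $\xi+\xi_eKS_{e\cdot}$. Its two deleted coordinates are $\xi_e(I+KB)=\sigma\xi_eKJ$. Let $Q$ be the coordinate projection onto a set $\mathcal X$, and put $\Gamma=S^*QS$. Expanding the squared norms gives
\begin{align}
\sum_{x\in\mathcal X}(w_x'-w_x)&=2\re\Tr K(S\Gamma)_{ee}+\Tr K(H_{ee}-I)K^*\Gamma_{ee}\notag\\
&=2\re\Tr K(S\Gamma)_{ee}+M+2\re(H_{ij}\Gamma_{ij})+\mathcal E,\label{rows}
\end{align}
where $M=\Gamma_{ii}(w_j-1)+\Gamma_{jj}(w_i-1)$. Since $\|H_{ee}-I\|\lesssim\beta^3$, and the terms linear in $B$ are odd in $\sigma$,
\[
|\mathcal E|\lesssim\beta^3\Lambda\Tr\Gamma_{ee},\qquad|\E_\sigma\mathcal E|\lesssim\beta^3\Lambda^2\Tr\Gamma_{ee}.
\]
By independence of $i$ and $j$, and by Cauchy--Schwarz,
\begin{equation}\label{means}
\E M=\Big(v^*-\frac1r\Big)\Tr\Gamma,\qquad\E|H_{ij}\Gamma_{ij}|\le\frac{\|H\|_2\|\Gamma\|_2}{r^2}\lesssim\frac{\chi\|\Gamma\|_2}{\sqrt R},
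\end{equation}
where $v^*$ is a convex combination of $v_1$ and $v_2$.

\medskip\noindent\emph{Condition (b).} Take $\mathcal X=\{x\}$. The entries of $S\Gamma$ are at most $\Lambda\beta^3r/R$, and $\|S\Gamma\|_1=\|S\Gamma\|_2\le2r\chi w_x$. The last three terms of \eqref{rows} are $O(\beta^3\Lambda^2)$. In particular, for all $x,i,j$,
\begin{equation}\label{onerow}
|w_x'-w_x|\lesssim\beta^3\Lambda r/R+\beta^3\Lambda^2,\qquad|\E_\sigma(w_x'-w_x)|\lesssim\beta^3\Lambda^2.
\end{equation}
From \eqref{first}, \eqref{means} and (d),
\[
\E(w_x'-w_x)\le w_x\Big(-\frac\rho{rR}+\frac\rho{R^2}+Ch\Big).
\]
Set $Y=\beta^2+Rw_x/r$, which is at most $2\beta^2$ initially, and
\[
Z=\frac{Y'-Y}Y=\frac{R-1}{(r-1)Y}\Big(w_x'-w_x+\frac{\rho w_x}{r(R-1)}\Big).
\]
Then $\E Z\le C(\rho/R^2+h)$. By \eqref{onerow} and \eqref{second},
\[
|Z|\lesssim\beta^3\Lambda+\beta^{11}/r\lesssim\varepsilon,\qquad\E Z^2\lesssim\chi^2+\beta^{22}/r^2\lesssim h.
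\]
Use $\log Y'\le\log Y+Z$, and apply Lemma \ref{mart} to the sums of $Z-\E Z$. Except with probability $Ce^{-u}$, at all stages
\[
\log Y\le\log(2\beta^2)+C+Cu\varepsilon<3\log\beta.
\]
A union bound over $x$ proves (b).

\medskip\noindent\emph{Condition (c).} Let $a$ be the element of $e\cap I_\alpha$, and let $N=SP_\alpha S$. Then
\[
(r-1)(s_\alpha'-s_\alpha)=(s_\alpha-S_{aa})+\Tr KN_{ee}+O(\Lambda^2).
\]
The first term has mean zero and size $O(\Lambda)$. For $N$ we have $m=\beta^3r/R$, $\|N\|_2\lesssim r^2\chi/\sqrt R$ and $\|N\|_1\lesssim r^2/R$. Put $X=Rs/\sqrt\rho$. By \eqref{second},
\begin{gather*}
|X'-\E X'|\lesssim\beta^4\sqrt\tau+\beta^3/\sqrt\rho+\beta^8\tau\lesssim\varepsilon,\\
\E|X'-\E X'|^2\lesssim\chi^2R/\rho+\beta^{16}\tau\lesssim h.
\end{gather*}
By \eqref{first},
\[
\E X'=\frac{R-1}R\Big(I+\frac r{r-1}TJ\Big)X+O(h),\qquad T_{\alpha\alpha'}=r^{-2}\Tr P_\alpha SP_{\alpha'}S.
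\]
The $2\times2$ matrix $T$ is symmetric. Its absolute row sums are at most
\[
r^{-2}\sum_{x\in I_\alpha}\sum_y|S_{xy}S_{yx}|\le\frac1R+\frac\rho{4R^2},
\]
by Cauchy--Schwarz and (d) for $S$ and $S^T$. The same bound then holds for $\|T\|$. As $|X|\le1$, we get $|\E X'|\le|X|+\rho/(4R^2)+Ch$. Initially $X=0$. So Lemma \ref{mart} and \eqref{sums} give $\max|X|\le\frac14+C\varepsilon\ell<1$, except with probability $Ce^{-\ell}$.

\medskip\noindent\emph{Condition (d).} Take $\mathcal X=I_\alpha$ in \eqref{rows}, with $a$ as above. Then
\begin{equation}\label{side}
\begin{split}
(r-1)^2v_\alpha'=r^2v_\alpha&+(M-w_a)+2\re\Tr K(S\Gamma)_{ee}\\
&+2\re(H_{ij}\Gamma_{ij})+\mathcal E-(w_a'-w_a).
\end{split}
\end{equation}
Call $Z$ \emph{negligible} if $|Z|\lesssim\varepsilon$, $|\E Z|\lesssim h$ and $\E|Z|^2\lesssim h$. We claim that the last four terms of \eqref{side}, and the centered version of $M-w_a$, are negligible after scaling by $R^2/(\rho r^2)$.

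The matrix $N=S\Gamma$ has $m\lesssim\beta^3r^2\chi/R$, $\|N\|_2\lesssim r^3\chi^2/\sqrt R$ and $\|N\|_1\lesssim r^3\chi/R$. Its scaled term therefore has size $O(\beta^3/\sqrt\rho)$, mean $O(\chi/\sqrt\rho)$, and second moment
\[
O\big(\chi^4R^3/\rho^2+\beta^{14}/(\rho R)\big)=O(h).
\]
The scaled $H_{ij}\Gamma_{ij}$ has size at most $\beta^6/\rho$. Since $\|\Gamma\|_2\lesssim r^2\chi/\sqrt R$, its absolute mean is $O(\chi^2R/\rho)=O(h)$ by \eqref{means}. Next, use $\Tr\Gamma_{ee}\le2\beta^3r/R$ and \eqref{onerow}. They show that the scaled $\mathcal E$ and $w_a'-w_a$ have size $O(\beta^{11}\sqrt\tau)$ and mean $O(\beta^{14}\tau)$.

Finally, $|M-w_a|\lesssim\beta^6r/R$. For $r\le\rho$ the scaled size is $O(\beta^6/r)$, which suffices. For $r>\rho$ it is $O(\beta^6/\rho)$, and we need a better variance bound. Row $x$ of $S-D$ has norm at most $\kappa$, so
\[
q_x:=1+2\re(\overline{D_{xx}}S_{xx})-w_x\in[0,3\beta^4].
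\]
By (c) and (d), the average of $q_x$ over either side is $O(\rho/R)$. The average of $(w_x-1)^2$ is thus $O(\kappa^2\Lambda^2+\beta^4\rho/R)=O(\beta^8\rho/R)$. Since
\[
|M-w_a+1|\lesssim\beta^3(|w_i-1|+|w_j-1|),
\]
the scaled variance is $O(\beta^{14}/(\rho R))=O(h)$. This proves the claim.

By \eqref{means}, $\E(M-w_a)=-2rv_\alpha+r^2v_\alpha v^*$. With $f=v_\alpha-1/R$, equation \eqref{side} becomes
\[
f'-f=(v_\alpha v^*-R^{-2})+\frac\rho{R^2}Z,\qquad Z\text{ negligible}.
\]
Here we absorbed into $Z$ the errors $O(1/(Rr^2))$ caused by replacing $r-1$ with $r$ and $R-1$ with $R$. By Lemma \ref{mart}, all partial sums of the $Z$'s are $O(\varepsilon\ell)$, except with probability $Ce^{-\ell}$. At good stages, $|v_\alpha v^*-R^{-2}|\le(2+\frac1{2\ell})\delta(R)\rho/R^3$. Initially $f=0$. Summation by parts now gives, up to and including the stopping stage,
\begin{align*}
|f|&\le\Big(2+\frac1{2\ell}\Big)\int_R^\infty\frac{\delta(x)\rho}{x^3}\,dx+C\varepsilon\ell\frac\rho{R^2}\\
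&=\Big(\frac{2+1/(2\ell)}{2+1/\ell}\,\delta(R)+C\varepsilon\ell\Big)\frac\rho{R^2}.
\end{align*}
The ratio in front of $\delta(R)$ is at most $1-1/(5\ell)$. Also $\delta(R)\ge1/(6\ell)$, and $\varepsilon\ell^3$ is small. This proves (d).

\medskip\noindent\emph{The determinant.} The contribution of one step to $\Phi$ at a good stage is
\[
\Phi(\sigma J,B)=-\sigma(S_{ij}+S_{ji})-S_{ii}S_{jj}-\tfrac12(S_{ij}^2+S_{ji}^2)-\tfrac\sigma3\Tr(JB)^3+O(\Lambda^4).
\]
By (c) and (d), its mean and second moment are $O(1/R)$, and its size is $O(1)$. By Lemma \ref{mart} and \eqref{sums}, the steps down to stage $r_0$ contribute $O(\ell^{3/2})$ in total, except with probability $Ce^{-\ell}$.

At stage $\min(n,r_0)$ all entries are at most $\lambda=\beta^4/\sqrt\rho$. As long as they stay below $2\lambda$, each step changes them by $O(\lambda^2)$. Since $r_0\lambda$ is small, they stay below $2\lambda$ until the end. So every $\sigma J-B$ is invertible, and the remaining steps contribute $O(r_0\lambda)=O(1)$. Lemma \ref{schur} completes the proof.
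\end{proof}

\section{First Application: Compressions by Structured Matrices}
Let $p=k/n$, and let $\mu$ be the spectral measure of $G$. The \emph{free compression} $\nu$ is the image under $x\mapsto px$ of the free convolution power $\mu^{\boxplus1/p}$ of Nica and Speicher \cite{NS}. It is a compactly supported probability measure. Write $F_\nu$ for its distribution function and $m_\nu(z)=\int(x-z)^{-1}d\nu(x)$.

We use the subordination theorem of Belinschi and Bercovici \cite{BB}, rescaled by $p$. For $p<1$ there is an analytic self-map $\omega=\omega(z)$ of the upper half-plane such that
\begin{equation}\label{sub}
\omega=z+(1-p)\zeta,\qquad m_\nu(z)=-\frac1{p\zeta},\qquad\text{where }-\frac1\zeta=\frac1n\Tr(G-\omega)^{-1}.
\end{equation}

\begin{thm}\label{struct}
Let $1\le k\le n$ and $\ell\ge2+\log k$. Let $G$ be Hermitian of order $n$, and let $V$ be a real $n\times k$ matrix with orthonormal columns. Let $W_1,W_2$ be real orthogonal matrices whose squared entries are at most $10(\ell+\log n)/n$. For independent uniform signed permutation matrices $\Pi_1,\Pi_2,\Pi_3$, put $U=\Pi_1W_1\Pi_2W_2\Pi_3$ and $A=V^TU^TGUV$. Then
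\[
\PP\big(\|F_A-F_\nu\|_\infty>\ell^C/k\big)\le e^{-\ell}.
\]
\end{thm}

For example, $W_1$ and $W_2$ may be normalized Hadamard matrices. If $k=n$ or $G$ is scalar, then $F_A=F_\nu$, so we exclude these cases. We need two lemmas. For $z=x+\mathrm i\eta$ with $\eta>0$, define
\[
\Psi(z)=k\int\Log(s-z)\,d(F_A-F_\nu)(s),\qquad\mathcal N(z)=k\int\frac{\eta^2\,d\nu(s)}{(s-x)^2+\eta^2}.
\]

\begin{lem}\label{repr}
For each such $z$ there are $d\in\mathbb C$, $\rho>0$ and $M_1\oplus M_2\in\mathcal B$, not depending on $U$, such that $\Psi(z)=\Phi(\Sigma_U,M_1\oplus M_2)$ for every real orthogonal $U$, and
\[
\Tr M_\alpha=0,\qquad\|M_\alpha\|_2^2=\frac{n^2}{n+\rho},\qquad\rho\ge2\mathcal N(z)\kappa^2.
\]
If $\mathcal N(z)\ge2$, then also $n+\rho\le3k\rho$.
\end{lem}
\begin{proof}
Let $y=\im\omega$ and $a=\sqrt{(1-p)/p}$. Define $\gamma>0$ by
\[
\gamma^4=\frac{a^2}n\|I+\zeta(G-\omega)^{-1}\|_2^2=a^2\Big(\frac{\im\zeta}y-1\Big)=1-\frac\eta{py}.
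\]
The equalities follow from \eqref{sub}, and positivity holds because $G$ is not scalar. With $P=VV^T$, put
\begin{gather*}
\phi(g)=-\frac a\gamma\Big(1+\frac\zeta{g-\omega}\Big),\qquad\rho=n(\gamma^{-2}-1),\\
M_1=\gamma aP-\frac\gamma a(I-P),\qquad M_2=\phi(G).
\end{gather*}
Both matrices are traceless, and $\|M_\alpha\|_2^2=n\gamma^2=n^2/(n+\rho)$.

Define $y'$ by the last equality in
\[
\im\zeta=(y-\eta)(1+a^{-2})=y(1+\gamma^4a^{-2})=y'(1+\gamma^2a^{-2}).
\]
Then $y-\eta<y'<y$, and $y'^2\ge y(y-\eta)$ by Cauchy--Schwarz. The M\"obius map $\phi$ sends $\{\im g\le y-y'\}\cup\{\infty\}$ onto the closed disc with center and radius
\[
d=-\frac a\gamma\Big(1+\frac{\mathrm i\zeta}{2y'}\Big),\qquad\kappa=\frac{a|\zeta|}{2\gamma y'}.
\]
These satisfy $\kappa^2-|d|^2=a^2\gamma^{-2}(\im\zeta/y'-1)=1$. The half-plane contains $\mathbb R$, so $\|M_2-d\|\le\kappa$. The eigenvalues of $M_1$ are $1/\phi(z)$ and $1/\phi(\infty)$, and neither $\phi(z)$ nor $\phi(\infty)$ lies in the open disc. For $b\ne0$, the inequality $|b-d|\ge\kappa$ is equivalent to $|1/b+\bar d|\le\kappa$. Hence $M_1\oplus M_2\in\mathcal B$.

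Since $1-\gamma^2\ge\eta/(2py)$,
\[
\frac\rho{\kappa^2}=\frac{4n(1-\gamma^2)y'^2}{a^2|\zeta|^2}\ge\frac{2n\eta\im\zeta}{|\zeta|^2}=2k\eta\im m_\nu(z)=2\mathcal N(z).
\]
The two eigenvalues of $M_1$ lie in a disc of radius $\kappa$, so $4\kappa^2\ge\gamma^2(a+1/a)^2\ge\gamma^2n/k$. If $\mathcal N(z)\ge2$ and $\rho\le n$, then $\gamma^2\ge1/2$, and thus $\rho\ge n/(2k)$. This gives $n+\rho\le3k\rho$, which is obvious for $\rho>n$.

It remains to identify $\Phi$. With $\tilde G=U^TGU$, equation \eqref{sub} gives
\[
(I-M_1\phi(\tilde G))(\tilde G-\omega)=p^{-1}P(\tilde G-z)-\zeta(I-P).
\]
The right side is block triangular. Therefore
\[
e^\Phi=\det(I-M_1\phi(\tilde G))=p^{-k}(-\zeta)^{n-k}\frac{\det(A-z)}{\det(G-\omega)}\ne0.
\]
As a function of $z$, $\Phi$ is continuous and $e^\Phi$ is analytic, so $\Phi$ is analytic. Using \eqref{sub} and its derivative,
\[
\frac{d\Phi}{dz}=-\Tr(A-z)^{-1}+\frac{n-k}\zeta\frac{d\zeta}{dz}-\frac n\zeta\frac{d\omega}{dz}=-\Tr(A-z)^{-1}+km_\nu(z)=\frac{d\Psi}{dz}.
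\]
As $\eta\to\infty$ we have $\omega\to\infty$ and $\zeta/\omega\to1$. Thus
\[
M_1\phi(\tilde G)=(I-P/p)\big(I+\zeta(\tilde G-\omega)^{-1}\big)\to0.
\]
The squares of the eigenvalues of $\Sigma_U(M_1\oplus M_2)$ are eigenvalues of this matrix, so $\Phi\to0$. Also $\Psi\to0$, and hence $\Phi=\Psi$.
\end{proof}

\begin{lem}\label{entries}
Let $M$ be a traceless complex $n\times n$ matrix, and let $f,g\in\mathbb R^n$ have squared entries at most $b/n$. For a uniform signed permutation matrix $\Pi$ and $u\ge0$,
\[
\PP\big(|f^T\Pi^TM\Pi g|>ub\|M\|_2/n\big)\le Ce^{-cu}.
\]
\end{lem}
\begin{proof}
The form equals $\sum_{x,y}\sigma_x\sigma_yM_{xy}f_{\pi(x)}g_{\pi(y)}$, with uniform signs $\sigma_x$ and a uniform permutation $\pi$. The Hanson--Wright inequality \cite{RV} implies that $\PP(|\sum_{x\ne y}\sigma_x\sigma_yN_{xy}|>u\|N\|_2)\le Ce^{-cu}$ for every matrix $N$. Applied conditionally on $\pi$, it bounds the terms with $x\ne y$.

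The diagonal sum has mean zero because $\Tr M=0$. Reveal the values $\pi(x)$ in order of decreasing $|M_{xx}|$. Exchanging $\pi(x)$ with a later value changes the sum by at most $4|M_{xx}|b/n$. This bounds the martingale increments, and Azuma's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{struct}]
First fix $z$ with $2\mathcal N(z)\ge\ell^{C_0}$. Lemma \ref{repr} gives $\rho\ge\ell^{C_0}\kappa^2$ and $n+\rho\le3k\rho\le e^\ell\rho$. After a block diagonal orthogonal conjugation, $\Psi(z)=\Phi(\Sigma_{\Pi_2},S_1\oplus S_2)$, where
\[
S_1=W_2\Pi_3M_1\Pi_3^TW_2^T,\qquad S_2=W_1^T\Pi_1^TM_2\Pi_1W_1.
\]
By Lemma \ref{entries} and a union bound, all entries of $S_1,S_2$ are at most $C(\ell+\log n)^2/\sqrt{n+\rho}$, except with probability $Ce^{-\ell}$. Since $\log n\le\ell+\log\rho$, the numerator is at most $\rho^{1/100}$ when $C_0$ is large. Theorem \ref{core}, applied conditionally on $\Pi_1$ and $\Pi_3$, yields
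\begin{equation}\label{psi}
\PP(|\Psi(z)|>C\ell^2)\le Ce^{-\ell}.
\end{equation}

Next we remove the smoothing. We may assume $2\ell^{C_0}<k$, since otherwise the theorem is trivial. Let $x$ not be an atom of $\nu$. As $\eta$ goes from $0$ to $\infty$, $\mathcal N(x+\mathrm i\eta)$ increases continuously from $0$ to $k$. Choose $\eta$ where it equals $2\ell^{C_0}$, and put
\[
z_1=x+\mathrm i\eta,\qquad z_2=x+2\mathrm i\eta,\qquad z_3=x+\eta+\mathrm i\eta.
\]
Each $\mathcal N(z_j)$ is at least $\mathcal N(z_1)/3$, so \eqref{psi} applies at all three points. Let
\[
\theta_j(s)=-\frac1\pi\im\Log(s-z_j)=\frac12-\frac1\pi\arctan\frac{s-\re z_j}{\im z_j}.
\]
For $v>0$ we have $2\arctan(1/v)-\arctan(2/v)=O(\min(1,v^{-3}))$. For real $v$ we have $\arctan v-\arctan(v-1)\ge c/(1+v^2)$. It follows that
\[
|\mathbf 1_{s\le x}-2\theta_1(s)+\theta_2(s)|\lesssim\frac{\eta^2}{(s-x)^2+\eta^2}\lesssim\theta_3(s)-\theta_1(s)\lesssim\frac{\eta^2}{(s-x)^2+\eta^2}.
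\]
Integrating against $dF_A$ and $d\nu$ gives
\[
k|F_A(x)-F_\nu(x)|\lesssim\mathcal N(z_1)+\sum_{j=1}^3|\Psi(z_j)|.
\]
Thus $\PP(k|F_A(x)-F_\nu(x)|>C\ell^{C_0})\le Ce^{-\ell}$. Taking one-sided limits through non-atoms and using Fatou's lemma, the same bound holds at every $x$, and also for the left limits.

Apply these bounds at the quantiles $\inf\{x:F_\nu(x)\ge j/k\}$, $1\le j<k$. By monotonicity, $\|F_A-F_\nu\|_\infty$ exceeds the largest of these $2(k-1)$ discrepancies by at most $1/k$. So
\[
\PP(k\|F_A-F_\nu\|_\infty>C\ell^{C_0})\le Cke^{-\ell}.
\]
Replace $\ell$ by a large constant multiple of itself, which preserves the hypothesis on $W_1,W_2$. Since $\ell\ge2+\log k$, the theorem follows.
\end{proof}

\section{Second Application: Random Operator Compressions along the Kac Walk}
\begin{thm}\label{main}
There are absolute constants $C,c>0$ with the following property. Let $n\ge2$, $1\le k\le n$ and $t\in\{0,1,\dots\}\cup\{\infty\}$, and let $G$ be any Hermitian matrix of order $n$. Let $A_t$ be the upper left $k\times k$ block of $U_t^TGU_t$, and let $F=\E F_{A_\infty}$. Then for every $\ell\ge2+\log k$,
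\[
\PP\Big(\|F_{A_t}-F\|_\infty>\frac{\ell^C}k\Big)\le e^{-\ell}+n^Ce^{-ct/n}.
\]
The same inequality holds with $F_\nu$ in place of $F$.
\end{thm}
\begin{proof}
We may assume $n\ge10$, since otherwise $\ell^C\ge k$. Write $U_t=Q_0Q_1Q_2Q_3$ with independent factors, where $Q_1,Q_2,Q_3$ are Kac walks of length $\lfloor t/3\rfloor$. For $t=\infty$ take all four factors uniform. By \eqref{tv}, at a cost of $n^Ce^{-ct/n}$ in total variation we can replace $U_t$ by
\[
Q_0\,\Pi_1^+Q_1\Pi_2^+Q_2\Pi_3^+\,Q_3,
\]
with independent copies $\Pi_j^+$ of $\Pi^+$. By \eqref{flat}, the squared entries of $Q_1,Q_2$ are at most $10(3\ell+\log n)/n$, except with probability $4e^{-15\ell}+n^Ce^{-ct/n}$.

Condition on the $Q_j$, and apply Theorem \ref{struct} with parameter $3\ell$ to $Q_0^TGQ_0$. Take $W_j=Q_j$, and let $V$ consist of the first $k$ columns of $Q_3$. Requiring the three signed permutations to have determinant $1$ multiplies probabilities by at most $8$. Since $8e^{-3\ell}+4e^{-15\ell}\le e^{-\ell}$, we obtain the statement for $F_\nu$.

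Integrating this tail bound at $t=\infty$ gives
\[
\|F-F_\nu\|_\infty\le\E\|F_{A_\infty}-F_\nu\|_\infty\lesssim(2+\log k)^C/k.
\]
The statement for $F$ follows after increasing $C$.
\end{proof}

For large $k\le n/2$, the number of steps cannot be reduced in order, even if we ask only for the accuracy in \eqref{NW}.

\begin{thm}
For $1\le k\le n/2$ there is a coordinate projection $G$ such that
\[
\PP\big(\|F_{A_t}-F\|_\infty\ge\tfrac12k^{-1/5}\big)\to1\qquad(n\to\infty),
\]
uniformly in $k$ and in $t\le\frac1{30}n\log n$.
\end{thm}
\begin{proof}
If $k\ge\sqrt n$, let $G$ project onto the first $k$ coordinates. A uniform $k$-dimensional subspace almost surely meets its range trivially, so $F(1-)=1$. Each of the first $k$ coordinates that the walk has not touched gives $A_t$ an eigenvalue $1$. For large $n$, the number of these has mean $k(1-2/n)^t\ge kn^{-1/10}\ge k^{4/5}$. The indicators are pairwise negatively correlated, so the variance is at most the mean. Chebyshev's inequality gives the claim.

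If $k<\sqrt n$, let $G$ project onto the last $k$ coordinates. Then $A_\infty$ is almost surely positive definite, so $F(0)=0$. Consider the first $k$ columns of $U_t$. When they have $m$ nonzero rows, a step adds one more with probability at most $2m/n$. So the expected number of nonzero rows is at most $k(1+2/n)^t\le kn^{1/15}$. By symmetry among the last $n-k$ rows,
\[
\E\operatorname{rank}A_t\le k^2n^{1/15}/(n-k)=o(k).
\]
Hence $F_{A_t}(0)\ge1/2$ with probability tending to one.
\end{proof}

\section{Remarks}
The power of $k$ in Theorem \ref{main} is optimal. If $G$ is diagonal with distinct entries and $k<n$, then for each real $x$, $\det(A_\infty-x)$ is a polynomial in $U_\infty$ that does not vanish identically on $SO(n)$. So $F$ is continuous, and $\|F_{A_t}-F\|_\infty\ge1/(2k)$ always. We have not tried to optimize the power of the logarithm, which is large in our proof.

The tail in Theorem \ref{main} is stretched exponential, so for very large deviations at $t=\infty$ it is weaker than \eqref{NW}. In that range the standard bounded differences argument does better than both. Let $k<n$, and reveal the first $k$ columns of $U_\infty$ in turn. Two choices of a column are coupled by a reflection fixing the earlier columns. The two resulting subspaces share a subspace of dimension $k-1$, so by interlacing their eigenvalue counts differ by at most $1$. The Azuma--Hoeffding inequality and a union bound over $\lceil\sqrt k\rceil-1$ quantiles then replace the right side of \eqref{NW} by $4\sqrt k\,e^{-2kr^2}$.

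The proof of Theorem \ref{main} uses the Kac walk only through \eqref{tv} and \eqref{flat}. It applies to any random walk on $SO(n)$ with independent, identically distributed steps that has these two properties.

\end{document}
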